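# How Many Viewpoints Make Justified Representation Tractable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bernreiter, Maly, Nardi and Woltran summarize an online discussion by $k$ preferred extensions of an argumentation framework, and show that some such summary always satisfies justified representation. We ask when one can be found in polynomial time. We focus on frameworks made of independent pro/con issues, with conflict-free ballots of at most $r$ arguments. Here the answer is not monotone in $k$. The problem is easy for $k\le 2$, and it is easy again from a threshold $k^*(r)=\Theta(r2^r)$ on. In between, for $r\ge 13$, it is NP-hard whenever $117\le k\le (r-6)2^r/4$. Assuming the Unique Games Conjecture, a proof of which was recently announced, the threshold is sharp: for large $r$, the problem is NP-hard for all $3\le k\le(1-o(1))\,k^*(r)$. Under the same assumption, if ballots may be arbitrarily long, an efficient rule with a fixed number $k\ge2$ of viewpoints can guarantee representation to groups of half the voters, but to no smaller fixed fraction.

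## 1 Introduction

Online discussion platforms collect more comments than any decision maker can read. A summary should therefore be short, each position in it should be coherent, and no large group of like-minded participants should be missing from it. Bernreiter et al. [5] formalize these demands by combining abstract argumentation with approval voting. Their summaries consist of $k$ preferred extensions, called *viewpoints*. Their fairness axiom, *justified representation* (JR), concerns every group of at least $n/k$ of the $n$ voters whose ballots fit into one viewpoint. Some member of each such group must have her whole ballot contained in a selected viewpoint.

They prove that two rules, MaxCov and GreedCov, always satisfy JR, and that both are NP-hard to compute. Their hardness proof uses a single voter and rests on the difficulty of defending one argument. It says nothing about discussions in which such reasoning is easy. Moreover, JR can be satisfied without computing either rule. So can *some* JR outcome be found efficiently when the framework is simple and the ballots are short and consistent?

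We study this question for *binary* frameworks, which are disjoint unions of pairs of mutually attacking arguments, and for conflict-free ballots of at most $r$ arguments. Raising $k$ has two opposite effects. It gives a rule more viewpoints, but it also entitles smaller groups to representation. We determine where the first effect overtakes the second.

Our main result (Theorem 4) is the following picture for all sufficiently large $r$. Here $k^*(r)$ is defined by an extremal problem on random sets, and it lies between $\frac14 r2^r$ and $(\ln 2+o(1))\,r2^r$.

| Number of viewpoints | Finding a JR outcome |
|---|---|
| $k\le 2$ | polynomial time |
| $3\le k<k^*(r)-\lceil 3\cdot 2^r\ln r\rceil$ | NP-hard, assuming the Unique Games Conjecture |
| $k\ge k^*(r)$ | polynomial time |

The undecided window has relative width $O(\log r/r)$. The algorithm in the last row is a derandomization of a procedure that never looks at the ballots.

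A proof of the Unique Games Conjecture (UGC) has been announced in a recent preprint [20]. We nevertheless flag every use of it. We also show without it that hardness extends to $k=(\frac14-o(1))\,r2^r$ (Theorem 1). Finally, we consider quotas other than $n/k$. Two viewpoints can be computed for the quota $n/2$. Assuming the UGC, and with no bound on ballot length, no fixed number of viewpoints allows a smaller fixed fraction to be guaranteed efficiently (Theorem 3).

### Related Work

JR originates in approval-based multiwinner voting, where candidates are listed explicitly and a greedy rule satisfies it in polynomial time [2]. Hardness of *finding* a fair committee is known for stronger demands, such as JR together with Pareto optimality [9], or full justified representation with additive utilities [3]. Fish et al. [11] treat huge candidate sets by assuming an oracle that produces good candidates. To our knowledge, the complexity of finding an arbitrary JR outcome on simple frameworks has not been studied.

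In a binary framework, viewpoints are truth assignments and ballots are conjunctions. The hardness of satisfying many constraints with *one* assignment is well understood [1, 7]. For unbounded ballots, hardness for $k\ge3$ can also be derived quickly from the vertex cover theorem of Khot and Regev [15]. These results do not locate the threshold, because far fewer than $r2^r$ random viewpoints already cover most voters. Work on covering problems [12, 8, 6] does consider several assignments, but asks them to satisfy *all* constraints. We need the exact fraction of ballots that $k$ assignments must miss, on instances where JR forces this fraction to be tiny.

Our Unique Games reduction follows the template of Khot et al. [14]. We use it with pairwise independent distributions, as do Austrin and Mossel [1], and with the subcube test of Bansal and Khot [4]. Our estimates for $k^*(r)$ adapt classical arguments for independent families and covering arrays [16, 21].

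## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$.

#### Argumentation

An *argumentation framework* (AF) [10] is a finite directed graph $F=(\mathit{Arg},\mathit{Att})$, whose vertices are arguments and whose edges are attacks. A set of arguments is *conflict-free* if it contains no attack. It is *admissible* if it also attacks every attacker of its members. The maximal admissible sets are the *preferred extensions*, or *viewpoints*.

We call $F$ *symmetric* if all attacks are mutual and no argument attacks itself. The viewpoints are then the maximal conflict-free sets, so every conflict-free set can be extended to a viewpoint greedily. We call $F$ *binary* if it is a disjoint union of mutually attacking pairs $\{a,\bar a\}$, called *issues*. A viewpoint of a binary AF selects one argument from each issue.

#### Justified Representation

An *approval-based social AF* (ABSAF) [5] consists of an AF, voters $N=[n]$, and a nonempty ballot $A(i)\subseteq\mathit{Arg}$ for each voter $i$. A viewpoint $\pi$ *covers* voter $i$ (1-represents her, in the terms of [5]) if $A(i)\subseteq\pi$. A group is *1-representable* if one viewpoint covers all its members. An *outcome* $\Omega$ is a set of viewpoints, and it covers the voters covered by any of them. We write $u(\Omega)$ for the fraction of uncovered voters.

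**Definition 1.** An outcome satisfies *$\theta$-JR* if it covers some member of every 1-representable group of at least $\theta n$ voters. For fixed $k$ and rational $\theta\in[1/k,1]$, the search problem $\mathrm{JR}(k,\theta)$ asks for an outcome with at most $k$ viewpoints that satisfies $\theta$-JR. We write $\mathrm{JR}(k)$ for $\mathrm{JR}(k,1/k)$.

The axiom of [5] is the case $\theta=1/k$, so a solution always exists. Adding viewpoints preserves $\theta$-JR, which is why we allow fewer than $k$.

**Definition 2.** An *$r$-instance* is an ABSAF whose AF is binary and whose ballots are conflict-free and have at most $r$ arguments.

Every ballot of an $r$-instance lies in a viewpoint. Hence the two notions of [5], representation and core-representation, coincide on these instances.

**Example 1.** In the Canadian electoral reform discussion of [5], the eight viewpoints are determined by three independent issues, $\{f_1,p_2\}$, $\{f_2,p_3\}$ and $\{m_1,s_2\}$. The longest ballots contain five arguments.

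#### Complexity Theory

We call a search problem NP-hard if a polynomial-time algorithm for it implies $\mathsf P=\mathsf{NP}$. Our reductions have two starting points.

**Fact 1** (Chan [7], main theorem, in its $t$-player form). *Let $t\ge3$, and let $C$ be a subgroup of $\mathbb F_2^t$ such that a uniform element of $C$ has uniform, pairwise independent coordinates. Consider lists of constraints $(z_1,\dots,z_t)\in b+C$, where $b\in\mathbb F_2^t$ and $z_j$ belongs to the $j$-th of $t$ disjoint sets of variables. For every $\varepsilon>0$, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\varepsilon$ fraction of the constraints, or every assignment satisfies at most a $|C|2^{-t}+\varepsilon$ fraction.*

A *unique game* consists of a bipartite graph $(W,V,E)$, an alphabet $\Sigma$, and a permutation $\sigma_e$ of $\Sigma$ for each edge. A labeling $\ell:W\cup V\to\Sigma$ satisfies $e=(w,v)$ if $\ell(w)=\sigma_e(\ell(v))$. The *value* is the largest fraction of edges that a labeling satisfies.

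**UGC** (Khot [13]; see [20, Theorem 1.1]). *For every $\xi\in(0,1/2)$ there is an alphabet over which it is NP-hard to distinguish unique games of value at least $1-\xi$ from those of value at most $\xi$.*

#### Boolean Functions

Let $L$ be finite, and give $\{\pm1\}^L$ the uniform measure. The *influence* of $i\in L$ on $f:\{\pm1\}^L\to[0,1]$ is $\mathrm{Inf}_i(f)=\sum_{S\ni i}\hat f(S)^2\le1$. Its square root is a seminorm, so it is convex in $f$.

A *$\delta$-noisy copy* $x'$ of $x$ is obtained by resampling each coordinate uniformly with probability $\delta$, independently. The function $(\mathcal N_\delta f)(x)=\mathbb E f(x')$ satisfies

$$\sum_{i\in L}\mathrm{Inf}_i(\mathcal N_\delta f)=\sum_{S\subseteq L}|S|(1-\delta)^{2|S|}\hat f(S)^2\le 1/\delta. \tag{1}$$

For a distribution $D$ on $\{\pm1\}^r$, we write $(x_1,\dots,x_r)\sim D^L$ if the tuples $(x_1(i),\dots,x_r(i))$, $i\in L$, are independent with law $D$. In the next two facts, the constants do not depend on $L$.

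**Fact 2** (Mossel [18, Theorem 1.14]). *Let $D$ have full support and uniform, pairwise independent coordinates. For every $\varepsilon>0$ there is $\tau>0$ such that all $f_1,\dots,f_r:\{\pm1\}^L\to[0,1]$ with all influences at most $\tau$ satisfy*
$$\Big|\mathbb E_{D^L}\prod_s f_s(x_s)-\prod_s\mathbb E f_s\Big|\le\varepsilon .$$

**Fact 3** (Mossel, O'Donnell and Oleszkiewicz [19, Theorem 4.9]). *For all $\rho,\varepsilon\in(0,1)$ there are $\kappa,\tau\in(0,1)$ with the following property. Let $f:\{\pm1\}^L\to[0,1]$ have mean $1/2$ and all influences at most $\tau$. Let $z$ reveal each coordinate of a uniform input independently with probability $\rho$. Then $\Pr\big[\mathbb E[f\mid z]>1-\kappa\big]\le\varepsilon$.*

## 3 Tractable Cases

We begin with very short summaries. Here the ballots can be arbitrary.

**Proposition 1.** *On symmetric AFs, $\mathrm{JR}(1)$ and $\mathrm{JR}(2)$ can be solved in polynomial time.*

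*Proof.* For $k=1$, only the group $N$ matters. If the union of all ballots is conflict-free, extend it to a viewpoint. Otherwise any viewpoint will do.

For $k=2$, ignore the voters whose ballots are not conflict-free, as they belong to no 1-representable group. Say that two of the other voters *clash* if the union of their ballots is not conflict-free. Compute a maximal matching $M$ of clashing pairs, and let $U$ consist of the unmatched voters. A 1-representable group contains at most one voter from each pair. No two voters in $U$ clash, so we can compute a viewpoint that covers $U$.

If $|M|<n/2$, every 1-representable group of size at least $n/2$ meets $U$, and this viewpoint suffices. If $|M|=n/2$, every such group meets every pair. We then pick one pair and cover each of its two voters by a viewpoint. ∎

For long summaries, we aim to leave fewer than $\theta n$ voters uncovered, which implies $\theta$-JR. Given viewpoints $\pi_1,\dots,\pi_k$ of a binary AF, let the *type* of an argument be $B(a)=\{j\in[k]:a\in\pi_j\}$. The two arguments of an issue have complementary types. A voter is uncovered exactly if the types of her arguments have empty intersection. This suggests drawing the types at random.

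**Definition 3.** A distribution $\nu$ on the subsets of $[k]$ is *balanced* if $\nu(B)=\nu([k]\setminus B)$ for all $B$. The *miss probability* is
$$p_r(k)=\min_{\nu\text{ balanced}}\ \Pr[B_1\cap\dots\cap B_r=\emptyset],$$
where $B_1,\dots,B_r$ are drawn independently from $\nu$.

**Proposition 2.** *If $\theta>p_r(k)$, then $\mathrm{JR}(k,\theta)$ can be solved in polynomial time on $r$-instances.*

*Proof.* By continuity, we can fix a balanced $\nu$ with rational probabilities for which the probability in Definition 3 is below $\theta$. Independently for each issue, draw the type of one argument from $\nu$ and give the other the complement. The sets $\pi_j=\{a:j\in B(a)\}$ are viewpoints.

The arguments on a ballot belong to different issues, so their types are independent with law $\nu$. As there are at most $r$ of them, each voter is uncovered with probability below $\theta$. Now fix the types issue by issue, never increasing the conditional expectation of the number of uncovered voters. Since $r$ and $k$ are fixed, these expectations can be computed in polynomial time. The final outcome has $u(\Omega)<\theta$. ∎

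**Example 2.** Let $r=2$ and $k=4$. If $\nu$ is uniform on the six two-element sets, two types are disjoint with probability $1/6<1/4$. Thus $\mathrm{JR}(4)$ is easy on 2-instances. The uniform distribution on all subsets corresponds to four independent random viewpoints, much like the random baseline in the experiments of [5]. It gives only $(3/4)^4>1/4$.

**Lemma 1.** *For $r\ge2$ and $k\ge0$,*

1. *$p_r(k+1)\le(1-2^{-r})\,p_r(k)$, and hence $p_r(k)\le(1-2^{-r})^k$;*
2. *$p_r(k)\ge1-k2^{-r}$;*
3. *$p_r(k)\ge2^{-4k/2^r}$.*

*Proof.* For (1), take an optimal distribution for $k$ and add the element $k+1$ by an independent fair coin.

Under a balanced $\nu$, each element lies in each $B_s$ with probability $1/2$. A union bound gives (2).

For (3), let $S=B_1\cap\dots\cap B_{r-2}$, with $S=[k]$ if $r=2$. Then $\mathbb E|S|=4k/2^r$. Given $S$, the sets $S\cap B_{r-1}$ and $S\setminus B_r$ are independent and identically distributed subsets of $S$. They therefore coincide with probability at least $2^{-|S|}$, and in that case $S\cap B_{r-1}\cap B_r=\emptyset$. By Jensen's inequality, $\mathbb E\,2^{-|S|}\ge2^{-4k/2^r}$. ∎

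## 4 Hardness

Proposition 2 looks wasteful. It covers almost everyone, whereas JR asks only for one voter from each large group. However, if the electorate is spread evenly over large 1-representable groups, then JR itself forces almost everyone to be covered.

**Definition 4.** An ABSAF is *$(\gamma,\eta)$-spread* if there is a distribution over viewpoints under which all but at most $\eta n$ voters are covered with probability at least $\gamma$.

**Lemma 2.** *In a $(\gamma,\eta)$-spread ABSAF with $\gamma>0$, every outcome $\Omega$ that satisfies $\theta$-JR has $u(\Omega)<\theta/\gamma+\eta$.*

*Proof.* Let $U$ consist of the uncovered voters who are not among the exceptions. Some viewpoint covers at least $\gamma|U|$ of them. These form a 1-representable group that $\Omega$ misses entirely, so $\gamma|U|<\theta n$. ∎

Our reductions produce either a spread instance, or an instance in which any $k$ viewpoints leave many voters uncovered. Counting the voters uncovered by a $\theta$-JR outcome then tells the cases apart. We never have to verify JR.

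**Theorem 1.** *Let $r\ge5$ and $1/k\le\theta<2^{-4k/2^r}/(8r)$. Then $\mathrm{JR}(k,\theta)$ is NP-hard on $r$-instances. In particular, for $r\ge13$, the problem $\mathrm{JR}(k)$ is NP-hard on $r$-instances whenever $117\le k\le(r-6)2^{r-2}$.*

*Proof.* Let $t=r-2$ and $d=\lceil\log_2(t+1)\rceil$. Choose distinct nonzero vectors $h_1,\dots,h_t\in\mathbb F_2^d$, and let
$$C=\{(\langle a,h_1\rangle,\dots,\langle a,h_t\rangle):a\in\mathbb F_2^d\}.$$
This group satisfies the hypothesis of Fact 1, and $|C|\le2t$. Take an instance from Fact 1 and add $m$ new *pool* variables. The constants $\varepsilon$ and $m$ are chosen below.

Each variable $z$ becomes an issue with arguments "$z=0$" and "$z=1$". There is one voter for each constraint $(z_1,\dots,z_t)\in b+C$, each $c\in C$, and each ordered pair $(y,y')$ of distinct pool variables. Her ballot is
$$\{z_1=b_1+c_1,\ \dots,\ z_t=b_t+c_t,\ y=1,\ y'=0\}.$$
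Its $r$ variables are distinct, so we obtain an $r$-instance.

*Yes-instances.* Take an assignment that satisfies at least a $1-\varepsilon$ fraction of the constraints. Draw $c'\in C$ uniformly, add $c'_j$ to every variable in the $j$-th set, and assign the pool variables by fair coins. On a satisfied constraint, $(z_1,\dots,z_t)$ is now uniform on $b+C$. Each voter of that constraint is therefore covered with probability $1/(4|C|)\ge1/(8r)$. By Lemma 2, every $\theta$-JR outcome has $u(\Omega)<8r\theta+\varepsilon$.

*No-instances.* Fix $k$ viewpoints and draw a uniform voter. Let $S\subseteq[k]$ index the viewpoints that contain her first $t$ arguments. Each index lies in $S$ with probability at most $2^{-t}+\varepsilon$, and $S$ is independent of $(y,y')$.

Given $S$, two independent uniform pool variables agree in all viewpoints indexed by $S$ with probability at least $2^{-|S|}$. For two distinct pool variables, this probability is at least $2^{-|S|}-1/m$. If $y$ and $y'$ agree in this way, the voter is uncovered. Jensen's inequality gives
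$$u(\Omega)\ge2^{-k(2^{-t}+\varepsilon)}-1/m .$$
For small $\varepsilon$ and large $m$, this exceeds $8r\theta+\varepsilon$. The first claim follows.

For $\theta=1/k$, the condition reads $\log_2k-4k/2^r>\log_2(8r)$. If $r\ge13$, it holds at $k=9r$ and at $k=(r-6)2^{r-2}$, and by concavity in between. These intervals overlap for consecutive values of $r$, and hardness for one ballot bound implies hardness for every larger one. ∎

## 5 Tight Hardness

To match the algorithm, we need the quantity $p_r(k)$ itself, rather than its lower bound from Lemma 1. We first prove a general reduction. It is stated in terms of random assignments of types to the points of a cube.

**Definition 5.** A *$k$-scheme* is a family $g=(g_B)_{B\subseteq[k]}$ of functions $g_B:\{\pm1\}^L\to[0,1]$ with $\sum_Bg_B=1$ and $g_B(-x)=g_{[k]\setminus B}(x)$. It is *$\tau$-flat* if all influences of all $g_B$ are at most $\tau$. For a distribution $D$ on $\{\pm1\}^r$, let
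$$\mathrm{miss}_D(g)=\sum_{B_1\cap\dots\cap B_r=\emptyset}\ \mathbb E_{D^L}\prod_{s=1}^r g_{B_s}(x_s).$$

**Lemma 3.** *Assume the UGC. Let $D$ be a distribution on $\{\pm1\}^r$ with rational probabilities, and let $\gamma=D(1,\dots,1)$. Suppose that $\beta,\tau\in(0,1]$ are such that $\mathrm{miss}_D(g)\ge\beta$ for every $\tau$-flat $k$-scheme $g$, over any $L$. If $1/k\le\theta<\gamma\beta$, then $\mathrm{JR}(k,\theta)$ is NP-hard on $r$-instances.*

*Proof (Construction).* Fix a rational $\eta\in(0,\gamma/2)$ with
$$\frac{\theta}{\gamma-2\eta}+4\eta\le\beta-3\eta, \tag{2}$$
and put $\delta=\eta/r$. Choose an integer $T$ with $1/(4\eta^2T)\le\eta$ and $r^2(1-\delta/2)^T\le\eta$. Finally, choose $\xi>0$ below both $\eta/r$ and $\eta\delta\tau^2/2^{k+2}$, and take a unique game for this $\xi$.

Let $L=\Sigma\times[T]$, and let each $\sigma_e$ act on the first component. The $T$ copies of the alphabet serve to make yes-instances spread. The arguments are the pairs $(v,y)$ with $v\in V$ and $y\in\{\pm1\}^L$. The issues are $\{(v,y),(v,-y)\}$. A random ballot is generated as follows.

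1. Draw $w\in W$ with probability proportional to its degree. Draw $r$ edges $e_s=(w,v_s)$ at $w$, uniformly and independently. Each $e_s$ is then uniform on $E$.
2. Draw $(x_1,\dots,x_r)\sim D^L$, and take independent $\delta$-noisy copies $x'_1,\dots,x'_r$.
3. Approve the arguments $(v_s,\,x'_s\circ\sigma_{e_s})$ for $s\in[r]$.

Given everything except its own noise, $x'_s$ equals any prescribed vector with probability at most $(1-\delta/2)^T$. So the ballot contains a conflict with probability at most $\eta$. Replace each such ballot by an arbitrary singleton.

There are at most $|\mathit{Arg}|^r$ different ballots. Take $n=\lceil|\mathit{Arg}|^r/\eta\rceil$ voters, and round the ballot probabilities up or down to multiples of $1/n$ that sum to one. In polynomial time we obtain an $r$-instance in which the ballot of a uniform voter is within total variation distance $2\eta$ of the random ballot above.

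*Proof (Yes-instances).* Let $\ell$ satisfy at least a $1-\xi$ fraction of the edges. For $t\in[T]$, consider the viewpoint
$$\pi^t=\{(v,y):y(\ell(v),t)=1\}.$$
With probability at least $1-r\xi\ge1-\eta$, all edges $e_s$ are satisfied. In that case $\pi^t$ contains the ballot if and only if $x'_s(\ell(w),t)=1$ for all $s$. Given the edges, these $T$ events are independent, and each has probability at least $\gamma-r\delta=\gamma-\eta$. By Chebyshev's inequality, at least $(\gamma-2\eta)T$ of them occur, except with probability $\eta$.

Adding the total variation error, the uniform choice of $t$ shows that the instance is $(\gamma-2\eta,4\eta)$-spread. By Lemma 2 and (2), every $\theta$-JR outcome has $u(\Omega)<\beta-3\eta$.

*Proof (No-instances).* Let the game have value at most $\xi$. Fix any $k$ viewpoints, and let $B(v,y)$ be the resulting types. Define
$$f_{v,B}=\mathcal N_\delta\,\mathbf 1[B(v,\cdot)=B],\qquad g_{w,B}(x)=\mathbb E_{e=(w,v)}\,f_{v,B}(x\circ\sigma_e),$$
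where $e$ is a uniform edge at $w$. Opposite arguments have complementary types, so $g_w=(g_{w,B})_B$ is a $k$-scheme. Given $w$ and $x_1,\dots,x_r$, the types of the $r$ approved arguments are independent, and the $s$-th equals $B$ with probability $g_{w,B}(x_s)$. Hence, given $w$, the random ballot is uncovered with probability $\mathrm{miss}_D(g_w)$.

Call $w$ *bad* if $g_w$ is not $\tau$-flat. We claim that $w$ is bad with probability at most $\eta$. Suppose otherwise, and let
$$\Lambda(v)=\{i\in L:\mathrm{Inf}_i(f_{v,B})\ge\tau/2\text{ for some }B\}.$$
By (1), $|\Lambda(v)|\le2^{k+1}/(\delta\tau)$. For each bad $w$, choose $i_w$ and $B$ with $\mathrm{Inf}_{i_w}(g_{w,B})>\tau$. Convexity gives
$$\tau<\mathbb E_{e=(w,v)}\,\mathrm{Inf}_{\sigma_e^{-1}(i_w)}(f_{v,B}).$$
Thus at least a $\tau/2$ fraction of the edges $e=(w,v)$ at $w$ have $\sigma_e^{-1}(i_w)\in\Lambda(v)$.

Label each bad $w$ by the first component of $i_w$. Label each $v$ with nonempty $\Lambda(v)$ by the first component of a uniform element of $\Lambda(v)$. Label all other vertices arbitrarily. The expected fraction of satisfied edges is at least
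$$\eta\cdot\frac{\tau}{2}\cdot\frac{\delta\tau}{2^{k+1}}>\xi,$$
a contradiction. This proves the claim.

Every outcome with at most $k$ viewpoints therefore has $u(\Omega)\ge(1-\eta)\beta-2\eta\ge\beta-3\eta$. So any solution of $\mathrm{JR}(k,\theta)$ distinguishes the two cases. ∎

Our first application shows that the quota in Proposition 2 is optimal up to a factor of
$$c_r=2\lfloor r/2\rfloor+2\le r+2 .$$

**Theorem 2.** *Assume the UGC, and let $r\ge2$. If $1/k\le\theta<p_r(k)/c_r$, then $\mathrm{JR}(k,\theta)$ is NP-hard on $r$-instances.*

*Proof.* Let $q=c_r-1$ be the odd number among $r$ and $r+1$. Define a random vector in $\{\pm1\}^q$ as follows. With probability $1/(q+1)$ it is $(1,\dots,1)$, and otherwise it is uniform among the vectors with sum $-1$. Its sum has mean $0$ and second moment $q$. By symmetry, its coordinates have mean $0$ and are uncorrelated, so they are uniform and pairwise independent.

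Keep the first $r$ coordinates, and mix in the uniform distribution with a small rational weight. The resulting $D$ satisfies the hypothesis of Fact 2, and we can ensure that $\gamma=D(1,\dots,1)$ has $\theta<\gamma\,p_r(k)$.

Choose $\varepsilon>0$ such that $\beta=p_r(k)-2^{kr}\varepsilon$ still satisfies $\theta<\gamma\beta$, and take $\tau$ from Fact 2. For a $\tau$-flat $k$-scheme $g$, the distribution $\nu(B)=\mathbb E\,g_B$ is balanced. Applying Fact 2 to each of the at most $2^{kr}$ summands gives
$$\mathrm{miss}_D(g)\ge\sum_{B_1\cap\dots\cap B_r=\emptyset}\ \prod_s\nu(B_s)-2^{kr}\varepsilon\ge\beta .$$
Lemma 3 completes the proof. ∎

Theorem 2 only concerns quotas below $1/c_r$, so it cannot reach $k=3$. A different choice of $D$ does, and it shows that the quota $1/2$ of Proposition 1 is optimal for long ballots.

**Theorem 3.** *Assume the UGC. For all $k\ge3$ and rational $\theta\in[1/k,1/2)$, there is an $r$ such that $\mathrm{JR}(k,\theta)$ is NP-hard on $r$-instances.*

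*Proof.* Choose rational $\rho,\varepsilon\in(0,1)$ with $\theta<\frac\rho2(1-2k\varepsilon)$. Take $\kappa$ and $\tau$ from Fact 3, and choose $r$ with $(1-\kappa)^r\le\varepsilon$. With probability $\rho$, let $D$ output $r$ copies of one uniform sign. Otherwise, let it output $r$ independent uniform signs. Then $\gamma\ge\rho/2$.

Let $g$ be a $(\tau/4^k)$-flat $k$-scheme, and put $h_j=\sum_{B\ni j}g_B$ for $j\in[k]$. This function has values in $[0,1]$ and influences at most $\tau$. Its mean is $1/2$, since $h_j(-x)=1-h_j(x)$.

When sampling from $D^L$, let $z$ record the coordinates at which a sign was copied, together with these signs. Given $z$, the vectors $x_s$ are independent and uniform among those that agree with $z$. By Fact 3,
$$\mathbb E_{D^L}\prod_sh_j(x_s)=\mathbb E_z\big(\mathbb E[h_j\mid z]\big)^r\le\varepsilon+(1-\kappa)^r\le2\varepsilon .$$
The left side is the probability that $j$ lies in all $r$ types. A union bound over $j$ gives $\mathrm{miss}_D(g)\ge1-2k\varepsilon$, and Lemma 3 applies. ∎

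## 6 The Threshold

Since $p_r(k)$ decays exponentially in $k/2^r$, the factor $c_r$ in the quota costs only a lower-order number of viewpoints.

**Definition 6.** Let $k^*(r)$ be the least integer $k\ge2^r$ with $k\,p_r(k)<1$.

**Theorem 4.** *Let $r\ge5$ and $\Delta=\lceil3\cdot2^r\ln r\rceil$. Then*
$$\tfrac14\,r2^r<k^*(r)\le\big\lceil2^r(r\ln2+\ln r+1)\big\rceil,$$
*and on $r$-instances the following hold.*

1. *$\mathrm{JR}(k)$ can be solved in polynomial time if $k\le2$ or $k\ge k^*(r)$.*
2. *Assuming the UGC, $\mathrm{JR}(k)$ is NP-hard if $9\le k<k^*(r)-\Delta$.*
3. *Assuming the UGC, $\mathrm{JR}(k)$ is also NP-hard for $3\le k\le8$, once $r$ exceeds an absolute constant.*

*Proof.* Let $K=2^r(r\ln2+\ln r+1)$. The function $xe^{-x/2^r}$ decreases for $x\ge2^r$. So by Lemma 1(1), every $k\ge K$ has
$$k\,p_r(k)\le Ke^{-K/2^r}=\frac{r\ln2+\ln r+1}{er}<1 .$$
This is the upper bound. For $k=k^*(r)$, Lemma 1(3) gives $4k/2^r>\log_2k\ge r$, which is the lower bound.

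(1) The case $k\le2$ is Proposition 1. By Lemma 1(1), the sequence $k\,p_r(k)$ is non-increasing for $k\ge2^r$. Thus $p_r(k)<1/k$ for all $k\ge k^*(r)$, and Proposition 2 applies.

(2) By Theorem 2, it suffices to find $r'$ with $2\le r'\le r$ and $k\,p_{r'}(k)>c_{r'}$. There are three cases.

- If $9\le k\le23$, take $r'=5$. By Lemma 1(2), $k\,p_5(k)\ge k(1-k/32)>6=c_5$.
- If $24\le k\le2^{r-1}$, take $r'$ with $2^{r'-2}<k\le2^{r'-1}$. Then $6\le r'\le r$, and Lemma 1(2) gives $k\,p_{r'}(k)\ge k/2>2^{r'-3}\ge r'+2$.
- If $k>2^{r-1}$, take $r'=r$, and suppose that $k\,p_r(k)\le r+2$. Put $\lambda=\Delta/2^r\ge3\ln r$. By Lemma 1(1),
$$(k+\Delta)\,p_r(k+\Delta)\le(1+2\lambda)e^{-\lambda}(r+2)\le\frac{(1+6\ln r)(r+2)}{r^3}<1 .$$
Since $k+\Delta\ge2^r$, this means $k^*(r)\le k+\Delta$, contrary to our assumption on $k$.

(3) Apply Theorem 3 with $\theta=1/k$ to these six values of $k$, and take the largest ballot bound. ∎

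**Example 3.** All three phases occur for ballots of at most five arguments, the length seen in Example 1. On 5-instances, $\mathrm{JR}(k)$ is easy for $k\le2$. Assuming the UGC, it is NP-hard for $9\le k\le23$, by the first case above. It is easy again for all $k\ge160$, because $160\,(31/32)^{160}<1$.

The return to tractability extends to symmetric AFs of bounded degree, but short ballots alone do not ensure it. The first part below uses the standard random separation argument (cf. [17]).

**Proposition 3.** *Consider ABSAFs with a symmetric AF.*

1. *Fix $d,r\ge1$. Suppose that each argument has at most $d$ attackers and each ballot at most $r$ arguments. Then $\mathrm{JR}(k)$ can be solved in polynomial time for all $k$ that are large enough in terms of $d$ and $r$.*
2. *Assuming the UGC, and without a bound on the number of attackers, $\mathrm{JR}(k)$ is NP-hard for every $k\ge3$, even if all ballots are singletons.*

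*Proof.* (1) Ignore the voters whose ballots are not conflict-free. Mark each argument independently with probability $1/(d+1)$, and keep the marked arguments that have no marked attacker. The kept set is conflict-free. It contains a given conflict-free ballot with probability at least
$$(d+1)^{-r}\Big(1-\frac1{d+1}\Big)^{dr}\ge\big(e(d+1)\big)^{-r}=:q .$$
By conditional expectations, we can compute a viewpoint that covers at least a $q$ fraction of the voters not yet covered. After $k$ rounds, at most $(1-q)^kn$ of them remain. For large $k$ this is less than $n/k$.

(2) Take a hard instance from Theorem 3 with $\theta=1/k$. Create one argument per voter, approved by that voter alone, and let two arguments attack each other if their voters clash. The 1-representable groups do not change. Each new viewpoint is such a group, and the union of its original ballots extends to an original viewpoint that covers the group. So a solution of the new instance yields a solution of the original one. ∎

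## 7 Conclusion

**Summary.** A JR outcome always exists, but finding one can be intractable even when the discussion consists of independent issues and all ballots are short and consistent. On these instances, tractability returns at $\Theta(r2^r)$ viewpoints. Assuming the UGC and $\mathsf P\ne\mathsf{NP}$, it returns at $(1\pm o(1))\,k^*(r)$. Up to lower-order terms, this is the point at which viewpoints drawn without reading the ballots leave fewer than $n/k$ voters uncovered in expectation.

**Future Work.** We have not determined the leading constant of $k^*(r)$, which lies between $1/4$ and $\ln2$. It equals $\ln2$ precisely if independent random viewpoints are asymptotically optimal. We also do not know the shortest ballot length for which $\mathrm{JR}(3)$ is hard. Finally, for fixed $r$ and $k$, Proposition 2 and Theorem 2 leave a factor of at most $r+2$ between the tractable and the intractable quotas.

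## References

[1] P. Austrin and E. Mossel. Approximation resistant predicates from pairwise independence. *Computational Complexity* 18(2), 2009.

[2] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman and T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare* 48(2), 2017.

[3] C. Baharav, J. de Raaij and A. Totschnig. The complexity of justified representation with additive utilities. arXiv:2609.02030, 2026.

[4] N. Bansal and S. Khot. Optimal long code test with one free bit. *FOCS*, 2009.

[5] M. Bernreiter, J. Maly, O. Nardi and S. Woltran. Combining voting and abstract argumentation to understand online discussions. arXiv:2402.05895, 2024.

[6] A. Bhangale, P. Harsha and G. Varma. A characterization of hard-to-cover CSPs. arXiv:1411.7747, 2014.

[7] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *Journal of the ACM* 63(3), 2016.

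[8] I. Dinur and G. Kol. Covering CSPs. *CCC*, 2013.

[9] C. Dong. Jointly satisfying Pareto optimality and justified representation is NP-hard in approval-based multiwinner voting. arXiv:2609.08357, 2026.

[10] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77(2), 1995.

[11] S. Fish, P. Gölz, D. C. Parkes, A. D. Procaccia, G. Rusak, I. Shapira and M. Wüthrich. Generative social choice. *EC*, 2024.

[12] V. Guruswami, J. Håstad and M. Sudan. Hardness of approximate hypergraph coloring. *SIAM Journal on Computing* 31(6), 2002.

[13] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[14] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37(1), 2007.

[15] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences* 74(3), 2008.

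[16] D. J. Kleitman and J. Spencer. Families of $k$-independent sets. *Discrete Mathematics* 6, 1973.

[17] D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma and M. Zehavi. Covering small independent sets and separators with applications to parameterized algorithms. *SODA*, 2018.

[18] E. Mossel. Gaussian bounds for noise correlation of functions. *Geometric and Functional Analysis* 19, 2010. Theorem numbers follow arXiv:math/0703683.

[19] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 2010. Theorem numbers follow arXiv:math/0503503.

[20] OpenAI. The Unique Games Theorem. Preprint, September 2026, github.com/openai/math.

[21] K. Sarkar, C. J. Colbourn, A. De Bonis and U. Vaccaro. Partial covering arrays: algorithms and asymptotics. arXiv:1605.02131, 2016.
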